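\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assume}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vmu}{\bm{\mu}}
\newcommand{\hmu}{\hat{\bm{\mu}}}
\newcommand{\mA}{\bm{A}}
\newcommand{\hA}{\hat{\bm{A}}}
\newcommand{\mB}{\bm{B}}
\newcommand{\mC}{\bm{C}}
\newcommand{\hC}{\hat{\bm{C}}}
\newcommand{\mD}{\bm{D}}
\newcommand{\mE}{\bm{E}}
\newcommand{\mG}{\bm{G}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mS}{\bm{S}}
\newcommand{\mX}{\bm{X}}
\newcommand{\mSigma}{\bm{\Sigma}}
\newcommand{\hSigma}{\hat{\bm{\Sigma}}}
\newcommand{\CSIR}{\mC_{\mathrm{SIR}}}
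\newcommand{\hCSIR}{\hC_{\mathrm{SIR}}}
\newcommand{\CSAVE}{\mC_{\mathrm{SAVE}}}
\newcommand{\hCSAVE}{\hC_{\mathrm{SAVE}}}
\newcommand{\Nmin}{N_{r_{\min}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Inverse regression for ridge recovery:\\ A short proof of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorems of Glaws, Constantine, and Cook for sliced inverse regression (SIR) and sliced average variance estimation (SAVE) applied to a deterministic function. For every set of sample points, the error in either matrix is at most a constant times the error in one vector-valued sample mean, plus a term of order $1/N$. The rates for eigenvalues and subspaces then follow from the formula for the variance of a mean. We also give explicit constants and show that the moment condition used for the eigenvalues is necessary.
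\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper revisits the numerical analysis of sliced inverse regression (SIR)~\cite{Li91} and sliced average variance estimation (SAVE)~\cite{CW91} as tools for finding the ridge directions of a deterministic function. Both methods sort $N$ random inputs into slices according to their outputs, form a matrix from the moments within the slices, and return its leading eigenvectors. Let $\Nmin$ be the smallest number of samples in a slice. The main result of Glaws, Constantine, and Cook~\cite[Theorems 3.2--3.5]{GCC18} is that, for both methods, (i) each eigenvalue has mean-squared error $\mathcal{O}(\Nmin^{-1})$, and (ii) with high probability, the subspace error is $\mathcal{O}(\Nmin^{-1/2})$ divided by the spectral gap.

Their proof estimates the bias and variance of each matrix entry. It expands products of sample means, to degree eight in the inputs for SAVE, and counts coincident indices with a combinatorial lemma. (The merged article~\cite{GCC20} defers its proofs to a supplement; our comparison is with~\cite{GCC18}.) The statistical literature offers root-$N$ consistency and asymptotic normality; see Li~\cite{Li91} for SIR and Li and Zhu~\cite[Theorem 2.3]{LZ07} for SAVE. Such limit theorems lead to (ii) but not to (i), because they do not control the size of the error on rare events. Risk bounds for the SIR subspace in high dimensions, under further model assumptions, appear in~\cite{LLHL,HTL}. Gap-dependent bounds for active subspaces, where the matrix is itself a sample mean, appear in~\cite{HIS}.

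The closest precedent for our argument is the delta method for moments; see Cram\'er~\cite[Section 27.7]{Cramer} and Oehlert~\cite{Oehlert}. From it we take the idea of writing a statistic as a function of sample moments and treating separately the samples whose moments are near to and far from their limits. That method handles the far case with tail estimates and higher moments of sample means. Our observation is that SIR and SAVE need neither. By Jensen's inequality, their matrices grow at most linearly in the sample mean of $\|\vx\|^2$ or $\|\vx\|^4$. Once this mean is \emph{added to the list of sample moments}, the far case follows from the triangle inequality. We never expand a product of sums, compute a bias, condition on the slice counts, or estimate the probability that a slice is nearly empty. The passage from matrices to subspaces is the argument of Davis and Kahan~\cite{DK70}, combined with Weyl's inequality as in Yu, Wang, and Samworth~\cite{YWS15}.

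Section~\ref{sec:SDR} defines the two methods. Section~\ref{sec:RR} contains the entire proof of the four theorems. Section~\ref{sec:extra}, which that proof does not use, gives explicit constants and examines the moment assumption.

\section{Inverse regression methods}
\label{sec:SDR}

Let $f:\mathbb{R}^m\to\mathbb{R}$ be measurable, and let $\vx,\vx_1,\dots,\vx_N$ be independent draws from a probability measure $\rho$ with mean zero and identity covariance. We write $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|_2$ for the spectral norm. Eigenvalues $\lambda_k(\cdot)$ are listed in decreasing order.

\begin{assume}[Moments]
\label{as:mom}
For SIR, $\E\|\vx\|^4<\infty$. For SAVE, $\E\|\vx\|^8<\infty$.
\end{assume}

This adds nothing to the hypotheses of~\cite{GCC18}. The inputs there are standardized, elliptically symmetric, and have independent components, so for $m\ge2$ they are Gaussian by Maxwell's theorem. The uniform measures also mentioned there have all moments as well. Moreover, section~\ref{sec:moments} shows that the eigenvalue theorems are false whenever Assumption~\ref{as:mom} fails.

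As in the analysis of~\cite{GCC18}, the slices are fixed. Partition $\mathbb{R}$ into intervals $J_1,\dots,J_R$; taking the outer two to be unbounded does not change how the data are sorted. Let $\chi_r=\chi_r(\vx)$ be the indicator of $f(\vx)\in J_r$, and assume that $\omega_r=\E[\chi_r]>0$ for every $r$. Put $N_r=\sum_i\chi_r(\vx_i)$, $\hat\omega_r=N_r/N$, and $\Nmin=\min_rN_r$. The population and sample averages of a function $\phi$ over slice $r$ are
\[
\E_r[\phi]=\frac{1}{\omega_r}\E[\chi_r(\vx)\phi(\vx)],
\qquad
\hE_r[\phi]=\frac{1}{N_r}\sum_{i=1}^N\chi_r(\vx_i)\phi(\vx_i),
\]
with $\hE_r[\phi]=0$ if $N_r=0$. Thus $\sum_r\hat\omega_r\hE_r[\phi]=N^{-1}\sum_i\phi(\vx_i)$.

\subsection{Sliced inverse regression}

With $\vmu_r=\E_r[\vx]$ and $\hmu_r=\hE_r[\vx]$, the population and sample SIR matrices are
\[
\CSIR=\sum_{r=1}^R\omega_r\,\vmu_r\vmu_r^T,
\qquad
\hCSIR=\sum_{r=1}^R\hat\omega_r\,\hmu_r\hmu_r^T .
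\]

\subsection{Sliced average variance estimation}

The slice covariance and its estimate are
\[
\mSigma_r=\E_r[\vx\vx^T]-\vmu_r\vmu_r^T,
\qquad
\hSigma_r=\frac{N_r}{N_r-1}\left(\hE_r[\vx\vx^T]-\hmu_r\hmu_r^T\right).
\]
The second formula is undefined for $N_r\le1$, and we then set $\hSigma_r=\bm{0}$. The SAVE matrices are
\[
\CSAVE=\sum_{r=1}^R\omega_r(\mI-\mSigma_r)^2,
\qquad
\hCSAVE=\sum_{r=1}^R\hat\omega_r(\mI-\hSigma_r)^2 .
\]
The SIR and SAVE matrices are all symmetric and positive semidefinite.

\section{Ridge recovery}
\label{sec:RR}

Fix $1\le n<m$. For either method, let the columns of $\mA,\hA\in\mathbb{R}^{m\times n}$ be orthonormal eigenvectors for the $n$ largest eigenvalues of the population matrix $\mC$ and the sample matrix $\hC$, respectively. The columns of $\hA$ are the estimated ridge directions. Let $\mB$ hold the other $m-n$ orthonormal eigenvectors of $\mC$. We use two textbook facts~\cite[Corollary 8.1.6 and Theorem 2.6.1]{GVL}: Weyl's inequality for symmetric matrices,
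\begin{equation}
\label{eq:weyl}
|\lambda_k(\hC)-\lambda_k(\mC)|\le\|\hC-\mC\|_2\le\|\hC-\mC\|,
\end{equation}
and the formula for the distance between subspaces of equal dimension,
\begin{equation}
\label{eq:dist}
\dist(\mA,\hA):=\|\mA\mA^T-\hA\hA^T\|_2=\|\mB^T\hA\|_2\le1 .
\end{equation}

The count $\Nmin$ is random, but it never exceeds $N$. We therefore prove bounds in terms of $N$, and these imply the bounds in terms of $\Nmin$ whatever value it takes (with $1/0=\infty$).

Both methods are covered by one lemma. For a function $\vz:\mathbb{R}^m\to\mathbb{R}^d$ with $\E\|\vz(\vx)\|^2<\infty$, define
\[
\vu_N=\Big(\frac1N,\ \frac1N\sum_{i=1}^N\vz(\vx_i)\Big),
\qquad
\vu=\big(0,\ \E[\vz(\vx)]\big).
\]
The first coordinate will account for the divisor $N_r-1$ in SAVE.

\begin{lemma}
\label{lem:main}
Let $F$ be a matrix-valued function that is differentiable at $\vu$, with $F(\vu)=\mC$. Suppose there are $\varepsilon,c>0$ such that, for every $N$ and every sample,
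\begin{enumerate}
\item[(a)] $\hC=F(\vu_N)$ if $\|\vu_N-\vu\|\le\varepsilon$;
\item[(b)] $\|\hC\|\le c\,(1+\|\vu_N\|)$.
\end{enumerate}
Then there are constants $L$ and $K$, independent of $N$ and of the sample, such that
\begin{equation}
\label{eq:main}
\|\hC-\mC\|\le L\,\|\vu_N-\vu\|
\qquad\text{and}\qquad
\E\|\hC-\mC\|^2\le \frac{K}{N} .
\end{equation}
\end{lemma}

\begin{proof}
Let $t=\|\vu_N-\vu\|$. After decreasing $\varepsilon$, differentiability and (a) give a constant $L_0$ with $\|\hC-\mC\|\le L_0t$ for $t\le\varepsilon$. For $t>\varepsilon$, put $c_0=\|\mC\|+c(1+\|\vu\|)$ and use (b):
\[
\|\hC-\mC\|\le c_0+ct\le(c_0/\varepsilon+c)\,t .
\]
This proves the first inequality. The second follows because the $\vx_i$ are independent, so that
\[
\E[t^2]=\frac{1}{N^2}+\frac1N\,\E\big\|\vz(\vx)-\E[\vz(\vx)]\big\|^2 . \qedhere
\]
\end{proof}

\subsection{SIR for ridge recovery}

\begin{theorem}
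\label{thm:SIReig}
Under Assumption~\ref{as:mom}, there is a constant $K$, depending only on $\rho$, $f$, and the slices, such that for all $N\ge1$ and $k=1,\dots,m$,
\[
\E\Big[\big(\lambda_k(\CSIR)-\lambda_k(\hCSIR)\big)^2\Big]
\le\E\|\hCSIR-\CSIR\|^2\le\frac KN\le\frac{K}{\Nmin}.
\]
\end{theorem}

\begin{proof}
Take $\vz=\big(\|\vx\|^2,\,(\chi_r,\,\chi_r\vx)_{r=1}^R\big)$, which is square integrable. Name the coordinates of $\vu_N$ and $\vu$ in order as $\big(\tau,v,(w_r,\vs_r)_{r=1}^R\big)$, and let
\[
F=\sum_{r=1}^R\frac{\vs_r\vs_r^T}{w_r}.
\]
At $\vu$ we have $w_r=\omega_r>0$ and $\vs_r=\omega_r\vmu_r$. So the rational function $F$ is differentiable there and equals $\CSIR$. At $\vu_N$ we have $w_r=\hat\omega_r$ and $\vs_r=\hat\omega_r\hmu_r$, so (a) holds for any positive $\varepsilon<\min_r\omega_r$. Jensen's inequality gives (b):
\[
\|\hCSIR\|\le\sum_r\hat\omega_r\|\hmu_r\|^2\le\sum_r\hat\omega_r\,\hE_r\|\vx\|^2=\frac1N\sum_i\|\vx_i\|^2\le\|\vu_N\| .
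\]
Now apply Lemma~\ref{lem:main} and \eqref{eq:weyl}.
\end{proof}

The function $F$ does not depend on $v$. That coordinate is included so that (b) holds even for samples that put $\vu_N$ at or near a pole of $F$.

\begin{theorem}
\label{thm:SIRsub}
In the setting of Theorem~\ref{thm:SIReig}, suppose that $\lambda_n(\CSIR)>\lambda_{n+1}(\CSIR)$. For all $N\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,
\[
\dist(\mA,\hA)\le\frac{2}{\lambda_n(\CSIR)-\lambda_{n+1}(\CSIR)}\sqrt{\frac{K}{\delta N}} .
\]
In particular, the bound holds with $\Nmin$ in place of $N$.
\end{theorem}

\begin{proof}
Write $\mC,\hC$ for the two matrices and $\lambda_k,\hat\lambda_k\ge0$ for their eigenvalues. Put $\mE=\hC-\mC$ and $\mX=\mB^T\hA$. Multiplying $\hC=\mC+\mE$ by $\mB^T$ on the left and by $\hA$ on the right gives
\[
\mX\operatorname{diag}(\hat\lambda_1,\dots,\hat\lambda_n)
=\operatorname{diag}(\lambda_{n+1},\dots,\lambda_m)\,\mX+\mB^T\mE\hA .
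\]
Hence $\hat\lambda_n\|\mX\|_2\le\lambda_{n+1}\|\mX\|_2+\|\mE\|$. By \eqref{eq:weyl} and \eqref{eq:dist}, $\hat\lambda_n\ge\lambda_n-\|\mE\|$ and $\|\mX\|_2=\dist(\mA,\hA)\le1$. Therefore
\begin{equation}
\label{eq:DK}
(\lambda_n-\lambda_{n+1})\dist(\mA,\hA)\le2\|\mE\| .
\end{equation}
By Markov's inequality, $\|\mE\|^2\le K/(\delta N)$ with probability at least $1-\delta$.
\end{proof}

The constant $K$ is the same for all $n$, so the bound depends on the subspace dimension only through the gap. Unlike the statement in~\cite{GCC18}, it does not require $N$ to be large.

\subsection{SAVE for ridge recovery}

\begin{theorem}
\label{thm:SAVEeig}
Under Assumption~\ref{as:mom}, there is a constant $K$, depending only on $\rho$, $f$, and the slices, such that for all $N\ge1$ and $k=1,\dots,m$,
\[
\E\Big[\big(\lambda_k(\CSAVE)-\lambda_k(\hCSAVE)\big)^2\Big]
\le\E\|\hCSAVE-\CSAVE\|^2\le\frac KN\le\frac{K}{\Nmin}.
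\]
\end{theorem}

\begin{proof}
Take $\vz=\big(\|\vx\|^4,\,(\chi_r,\,\chi_r\vx,\,\chi_r\vx\vx^T)_{r=1}^R\big)$, which is square integrable. Name the coordinates of $\vu_N$ and $\vu$ as $\big(\tau,v,(w_r,\vs_r,\mS_r)_{r=1}^R\big)$, and let
\[
F=\sum_{r=1}^Rw_r\left(\mI-\frac{\mS_r-\vs_r\vs_r^T/w_r}{w_r-\tau}\right)^2 .
\]
At $\vu$ both denominators equal $\omega_r$ and the fraction is $\mSigma_r$. So $F$ is differentiable there and equals $\CSAVE$. Let $\varepsilon=\min_r\omega_r/3$. If $\|\vu_N-\vu\|\le\varepsilon$, then at $\vu_N$ we have $(N_r-1)/N=w_r-\tau\ge\varepsilon$, and the fraction is $\hSigma_r$. This gives (a).

For every sample, $\hSigma_r$ is positive semidefinite. Since $N_r/(N_r-1)\le2$ for $N_r\ge2$, Jensen's inequality gives
\begin{equation}
\label{eq:cov}
\|\hSigma_r\|^2\le(\tr\hSigma_r)^2\le\big(2\,\hE_r\|\vx\|^2\big)^2\le4\,\hE_r\|\vx\|^4 .
\end{equation}
Also $\|\mI-\hSigma_r\|^2=m-2\tr\hSigma_r+\|\hSigma_r\|^2\le m+\|\hSigma_r\|^2$. This yields (b):
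\[
\|\hCSAVE\|\le\sum_r\hat\omega_r\|\mI-\hSigma_r\|^2\le m+\frac4N\sum_i\|\vx_i\|^4\le m+4\|\vu_N\| .
\]
Now apply Lemma~\ref{lem:main} and \eqref{eq:weyl}.
\end{proof}

\begin{theorem}
\label{thm:SAVEsub}
In the setting of Theorem~\ref{thm:SAVEeig}, suppose that $\lambda_n(\CSAVE)>\lambda_{n+1}(\CSAVE)$. For all $N\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,
\[
\dist(\mA,\hA)\le\frac{2}{\lambda_n(\CSAVE)-\lambda_{n+1}(\CSAVE)}\sqrt{\frac{K}{\delta N}} .
\]
In particular, the bound holds with $\Nmin$ in place of $N$.
\end{theorem}

\begin{proof}
The derivation of \eqref{eq:DK} applies to any two positive semidefinite matrices. Combine it with Theorem~\ref{thm:SAVEeig} and Markov's inequality.
\end{proof}

This completes the proof of the four theorems of~\cite{GCC18}.

\section{Further results}
\label{sec:extra}

\subsection{Explicit constants}

The constants above, like those hidden in the $\mathcal{O}$ notation of~\cite{GCC18}, depend on $f$ and on the slices. Using the same extra moments one slice at a time removes this dependence from the bounds in terms of $\Nmin$.

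\begin{theorem}
Theorems~\ref{thm:SIReig}--\ref{thm:SAVEsub} hold with $K=RK_0$, where $K_0=16\,\E\|\vx\|^4$ for SIR and $K_0=43^2\,\E\|\vx\|^8$ for SAVE. Since $R\Nmin\le N$, it follows that $K/N\le K_0/\Nmin$, with $K_0$ independent of $f$ and of the number and position of the slices.
\end{theorem}

\begin{proof}
If $\mG$ and $\mH$ are matrices of the same size with $\|\mG\|\le a$ and $\|\mH\|\le b$, then
\begin{equation}
\label{eq:square}
\|\mH\mH^T-\mG\mG^T\|\le(a+b)\|\mH-\mG\|\le2a\|\mH-\mG\|+|b^2-a^2|,
\end{equation}
where the last step uses $\|\mH-\mG\|\le a+b$.

Fix $r$. Put $\sigma_p=(\E_r\|\vx\|^p)^{1/p}$, which is nondecreasing in $p$. For a random scalar, vector, or matrix $Y$, define the norm $|Y|_r=(N\,\E\|Y\|^2/\omega_r)^{1/2}$. The quantity
\[
\hat\omega_r\big(\hE_r[\phi]-\E_r[\phi]\big)=\frac1N\sum_i\chi_r(\vx_i)\big(\phi(\vx_i)-\E_r[\phi]\big)
\]
is a mean of independent centered terms, and so is $\hat\omega_r-\omega_r$. Hence
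\begin{equation}
\label{eq:var}
\big|\hat\omega_r(\hE_r[\phi]-\E_r[\phi])\big|_r\le(\E_r\|\phi\|^2)^{1/2},
\qquad
|\hat\omega_r-\omega_r|_r\le1 .
\end{equation}

For SIR, apply \eqref{eq:square} to $\vmu_r$ and $\hmu_r$ with $a^2=\E_r\|\vx\|^2$ and $b^2=\hE_r\|\vx\|^2$. Multiplying by $\hat\omega_r$ and using \eqref{eq:var} gives
\begin{equation}
\label{eq:mean}
\big|\hat\omega_r(\hmu_r\hmu_r^T-\vmu_r\vmu_r^T)\big|_r\le2\sigma_2^2+\sigma_4^2\le3\sigma_4^2 .
\end{equation}
Adding $(\hat\omega_r-\omega_r)\vmu_r\vmu_r^T$ shows that $\mD_r=\hat\omega_r\hmu_r\hmu_r^T-\omega_r\vmu_r\vmu_r^T$ satisfies $|\mD_r|_r^2\le16\sigma_4^4$.

For SAVE, the identity
$\hat\omega_r\hSigma_r=\hat\omega_r(\hE_r[\vx\vx^T]-\hmu_r\hmu_r^T)+\hSigma_r/N$
holds for every value of $N_r$. By \eqref{eq:cov}, $\|\hSigma_r\|^2\le4\sum_i\chi_r(\vx_i)\|\vx_i\|^4$, so $|\hSigma_r/N|_r\le2\sigma_4^2$. With \eqref{eq:var} and \eqref{eq:mean}, this gives
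\[
\big|\hat\omega_r(\hSigma_r-\mSigma_r)\big|_r\le(1+3+2)\,\sigma_4^2=6\sigma_4^2 .
\]
Since $\|\mSigma_r\|\le\sigma_4^2$ and \eqref{eq:cov} holds, we may apply \eqref{eq:square} to $\mSigma_r$ and $\hSigma_r$ with $a^2=4\E_r\|\vx\|^4$ and $b^2=4\hE_r\|\vx\|^4$. Thus
\[
\big|\hat\omega_r(\hSigma_r^2-\mSigma_r^2)\big|_r\le24\sigma_4^4+4\sigma_8^4\le28\sigma_8^4 .
\]
For this method let $\mD_r=\hat\omega_r(\hSigma_r^2-2\hSigma_r)-\omega_r(\mSigma_r^2-2\mSigma_r)$. The change of weight contributes at most $\sigma_4^4+2\sigma_4^2$, so $|\mD_r|_r\le29\sigma_8^4+14\sigma_4^2$. By the Cauchy--Schwarz inequality, $|\mD_r|_r^2\le43(29\sigma_8^8+14\sigma_4^4)$.

In both cases $\hC-\mC=\sum_r\mD_r$; for SAVE the multiples of $\mI$ cancel because both sets of weights sum to one. Therefore
\[
\E\|\hC-\mC\|^2\le R\sum_r\E\|\mD_r\|^2=\frac RN\sum_r\omega_r|\mD_r|_r^2\le\frac{RK_0}{N}.
\]
The last step uses $\sum_r\omega_r\E_r\|\vx\|^p=\E\|\vx\|^p$. For SAVE it also uses $\E\|\vx\|^4\le(\E\|\vx\|^4)^2\le\E\|\vx\|^8$, which holds because $\E\|\vx\|^4\ge m^2\ge1$.
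\end{proof}

\subsection{The moment assumption}
\label{sec:moments}

Let $q=2$ for SIR and $q=4$ for SAVE. If $\E\|\vx\|^{2q}=\infty$, then $\lambda_1(\hC)$ has infinite mean-squared error for every $N\ge2$. To see this, choose $r$ with $\E[\chi_r\|\vx\|^{2q}]=\infty$, and choose $b$ so that the set $U=\{\chi_r=1,\ \|\vx\|\le b\}$ has positive measure. On the event that $\chi_r(\vx_1)=1$ and $\vx_2,\dots,\vx_N\in U$, all samples lie in slice $r$, and
\[
\|\hmu_r\|\ge\frac{\|\vx_1\|}{N}-b,
\qquad
\lambda_1(\hSigma_r)\ge\frac{\|\vx_1-\vx_2\|^2}{2N}.
\]
On this event, $\lambda_1(\hCSIR)=\|\hmu_r\|^2$ and $\lambda_1(\hCSAVE)\ge(\lambda_1(\hSigma_r)-1)^2$. So $\lambda_1(\hC)$ exceeds a positive multiple of $\|\vx_1\|^q$ once $\|\vx_1\|$ is large, and independence gives $\E[\lambda_1(\hC)^2]=\infty$.

If the subspace bounds are wanted only for large $N$, then $\E\|\vx\|^q<\infty$ suffices. Delete the entry $\|\vx\|^q$ from $\vz$. What remains is square integrable and still satisfies (a). By Markov's inequality there is a constant $K'$ such that $\|\vu_N-\vu\|\le\sqrt{K'/(\delta N)}$ with probability at least $1-\delta$. For large $N$ this is below $\varepsilon$, so the first case in the proof of Lemma~\ref{lem:main} and \eqref{eq:DK} give the stated rate.

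\section{Summary and conclusion}

With fixed slices, the SIR and SAVE matrices are smooth functions of one vector of sample means near its limit, and they grow at most linearly in that vector once a single extra moment is included. These two properties give the mean-squared eigenvalue rate and the gap-dependent subspace rate of~\cite{GCC18} for every sample size. The first inequality in \eqref{eq:main} holds for arbitrary points $\vx_1,\dots,\vx_N$. For any other equally weighted design, it therefore reduces the analysis of SIR and SAVE to the integration error for the one function $\vz$.

\end{document}
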